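\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\softmax}{softmax}

\begin{document}
\title{On Classification-Calibration after Memorization:\\ Squared Loss, Focal Loss, and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classification-calibration is the usual justification for a surrogate loss, including the focal loss. It concerns the minimizer of the expected risk, whereas neural networks are often trained until they memorize their labels. We ask which losses keep their guarantee after memorization. We study ReLU networks that minimize the empirical risk with weight decay, where each input consists of an arbitrary bounded signal and a high-dimensional nuisance. For three or more classes, we answer the question for all symmetric, shift-invariant, convex, analytic losses. At depth two, the squared loss is the only one that remains Bayes consistent. At any greater depth, none does. The focal loss remains consistent for two classes, but with three or more it can put almost all of its confidence on a class whose true probability is almost zero. Finally, we give a transformation that recovers the class-posterior probability from a focal-loss network of any depth. It uses neither training examples nor validation data.
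\end{abstract}

\section{Introduction}
A surrogate loss is usually judged by the function that minimizes its expected value. If this function makes the Bayes-optimal decision, the loss is called classification-calibrated~\cite{zhang,bjm,tewari}. For example, the cross-entropy loss and the squared loss both pass this test, so the theory does not favor either of them for accuracy.

Charoenphakdee et al.~\cite{source} carried out this analysis for the focal loss~\cite{lin}. They proved that it is classification-calibrated, and they found a map $\Psi^\gamma$ that converts its minimizer into the class-posterior probability. Later work developed the theory of this minimizer and extended it to other losses~\cite{kk,calm,shah}. However, in the experiments of~\cite{source}, $\Psi^\gamma$ became less effective on deeper networks and smaller datasets, which the authors attributed to overfitting of the one-hot labels. A network that memorizes noisy labels is far from the minimizer of the expected risk. It is therefore unclear whether its confidence, or even its decision, enjoys the guarantee for which the loss was chosen.

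We study this question for ReLU networks in which every layer is trained, in a standard data model for benign overfitting~\cite{junk,shamir}. We prove the following results.
\begin{itemize}
\item In Sec.~\ref{sec:main}, we determine which convex analytic losses remain Bayes consistent after memorization with at least three classes. Only the squared loss does at depth two, and none does at depth three or more (Thm.~\ref{thm:main}). This is our main result.
\item In Sec.~\ref{sec:focal}, we treat the focal loss, which is not convex in the logits. It remains consistent for two classes (Prop.~\ref{prop:binary}). With more classes, it can be confidently wrong at every depth (Thm.~\ref{thm:focal}).
\item In Sec.~\ref{sec:recover}, we extend $\Psi^\gamma$ to a transformation that recovers the class-posterior probability after memorization, at every depth (Thm.~\ref{thm:recover}). It thereby also repairs the decision rule.
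\end{itemize}

\section{Preliminaries}
This section fixes the losses, the data model, and the networks. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $e_y$ for a one-hot vector. The symbol $o_P(1)$ denotes a quantity that tends to zero in probability.

\subsection{Surrogate loss}
There are $K\ge2$ classes. A classifier outputs logits $z\in\R^K$ and predicts a class with the largest logit. Let $\bar z$ be the projection of $z$ onto $\cE=\{z:\sum_jz_j=0\}$.

Throughout, a \emph{loss} is a family of continuous functions $\ell_y:\R^K\to[0,\infty)$ with two properties. It is shift-invariant, i.e., it depends on $z$ only through $q=\softmax(z)$. It is also symmetric, i.e., permuting the label and the logits together does not change it.

\begin{definition}[Classification-calibrated loss~\cite{zhang,tewari}]
A loss is classification-calibrated if, for every probability vector $\eta$ and every $j$ with $\eta_j<\max_y\eta_y$,
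\[
\inf_{z:\,z_j=\max_yz_y}\sum_y\eta_y\ell_y(z)>\inf_z\sum_y\eta_y\ell_y(z).
\]
\end{definition}

A \emph{squared loss} is $\ell_y(z)=\frac\alpha2\|\bar z-c\bar e_y\|^2+\beta$ with $\alpha,c>0$ and $\beta\ge0$. Other classification-calibrated losses that are convex and real analytic in $z$ include the cross-entropy loss, with or without label smoothing, and the pairwise exponential and logistic losses.

\subsection{Focal loss}
For $\gamma\ge0$, the focal loss is $\ell_y(z)=-(1-q_y)^\gamma\log q_y$. The case $\gamma=0$ is the cross-entropy loss. The transformation of~\cite{source} is
\[
\Psi^\gamma_y(q)\propto\frac{q_y}{\varphi^\gamma(q_y)},\qquad \varphi^\gamma(v)=(1-v)^\gamma-\gamma(1-v)^{\gamma-1}v\log v .
\]
It preserves the predicted class~\cite{source}.

\subsection{Networks that memorize}
We observe $n$ independent examples $(x_i,y_i)$, where each input has the form $x=(u,\zeta)$. The pair $(u,y)$ has an arbitrary law that does not depend on $n$. The \emph{signal} $u$ is a bounded finite-dimensional vector whose first coordinate equals $1$. The \emph{nuisance} $\zeta\in\R^{d_n}$ is independent of $(u,y)$, so the class-posterior probability is a function $\eta(u)$ of the signal.

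Let $Z$ be the matrix with rows $\zeta_i^\top$. We fix any nuisance laws such that, for some $\kappa_n\to\infty$ with $\kappa_n/n\to0$,
\begin{equation}\label{eq:nuisance}
\|ZZ^\top/\kappa_n-I\|_\op=o_P(1),\qquad n\|\E\,\zeta\zeta^\top\|_\op/\kappa_n\to0 .
\end{equation}
An example is $\zeta\sim N(0,\kappa_nI/d_n)$ with $d_n/n\to\infty$.

Let $\sigma$ be the ReLU. A network of depth $L\ge2$ is $f(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$. Its hidden widths tend to infinity with $n$ at any rate. For a constant $\rho>0$, the training objective is
\[
J_n(W)=\frac1n\sum_{i=1}^n\ell_{y_i}(f(x_i))+\frac{\lambda_n}2\sum_{l=1}^L\|W_l\|^2,\qquad \lambda_n=\rho\,(\kappa_n/n)^{1/L}.
\]
At this scale, a fixed network of the signal has a vanishing penalty, while fitting individual labels through the nuisance has a penalty of order $\rho$. Thus a small $\rho$ means nearly complete memorization.

By \emph{trained networks} we mean any measurable choice of weights with $J_n(W)\le\inf J_n+o_P(1)$. Limits at a test input $x$ are in probability over the sample and $x$, as $n\to\infty$.

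\begin{definition}[Consistency after memorization]
A loss is \emph{consistent at $(L,\rho)$} if, for every law of $(u,y)$, the excess classification risk of all trained networks is $o_P(1)$. It \emph{fails at $(L,\rho)$} if there are a law of $(u,y)$ and $c>0$ such that all trained networks have excess classification risk at least $c$ with probability tending to one.
\end{definition}

\section{Classification-calibration does not survive memorization}\label{sec:main}
We now state the main result (its proof is in Appx.~\ref{app:convex}--\ref{app:steiner}).

\begin{theorem}\label{thm:main}
Let $K\ge3$ and $L\ge2$, and let $\ell$ be a convex, real analytic, classification-calibrated loss.
\begin{enumerate}
\item If $\ell$ is not a squared loss, there is $\rho_0>0$ such that $\ell$ fails at $(L,\rho)$ for all but countably many $\rho<\rho_0$.
\item If $\ell$ is a squared loss and $L=2$, then $\ell$ is consistent at $(L,\rho)$ for every $\rho>0$.
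\item If $\ell$ is a squared loss and $L\ge3$, then $\ell$ fails at $(L,\rho)$ for all sufficiently small $\rho$.
\end{enumerate}
In particular, $\ell$ is consistent for every $\rho$ if and only if it is a squared loss and $L=2$.
\end{theorem}

In every failure, the signal takes at most three values. The Bayes-optimal classifier can then be learned by counting labels, and the network can easily represent it. The error arises because all examples share the weights that are used for memorization. A large subpopulation determines these weights, and they distort the fit on a smaller one.

\subsection{Only the squared loss survives at depth two}
Our proof first reduces training to a deterministic problem. In this problem, each label moves a hidden representation at a quadratic cost, and a test input does not move. If most of the label noise confuses two classes, the network can move its logits in only one direction. The loss is then replaced by its Moreau envelope in that direction.

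Consistency requires all these envelopes to keep the decision boundaries in place. This gives a functional equation for the Taylor coefficients of the loss. Its solutions inherit two reflection symmetries that generate an infinite group, and we deduce that the loss is quadratic. Conversely, the part of a two-layer network above its hidden layer is linear. For a squared loss, this makes the centered test logits converge to $c\bar\eta$.

\subsection{The squared loss does \emph{not} survive at depth three}
With a second hidden layer, the signal can switch the memorizing units on and off. Suppose that one subpopulation confuses classes $1$ and $2$, and another confuses classes $1$ and $3$. We prove that the cheapest network uses three types of units, arranged like the edges of a Steiner tree. One type is shared, and each subpopulation has one type of its own.

On a third subpopulation, these units fit the labels along a bent path, and the test input lands near the bend. When its class-posterior probability is $(\frac12,\frac14,\frac14)$ and $c=1$, the logits approach $(\frac14,\frac34,0)$ or $(\frac14,0,\frac34)$, up to a shift.

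\section{On the decision of a classifier trained with focal loss}\label{sec:focal}
Thm.~\ref{thm:main} covers the cross-entropy loss, but the focal loss with $\gamma>0$ is not convex in $z$. We first show that two classes cause no difficulty (the proof is in Appx.~\ref{app:binary}).

\begin{proposition}\label{prop:binary}
For $K=2$ and any $\gamma\ge0$, the focal loss is consistent at every $(L,\rho)$.
\end{proposition}

With a third class, the decision can be wrong by an almost maximal amount (the proof is in Appx.~\ref{app:focal}).

\begin{theorem}\label{thm:focal}
Let $K\ge3$ and $0<\delta<1/3$. There is a law of $(u,y)$ with an atom $u_*$ such that $\eta(u_*)=(\frac{1-\delta}2,\frac{1-\delta}2,\delta,0,\dots,0)$ and the following holds. For every $\gamma\ge0$, every $L\ge2$, and all sufficiently small $\rho$, networks trained with the focal loss satisfy
\[
\Pr\big(\softmax(f(x))_3\ge1-\delta\ \big|\ u=u_*\big)\to1 .
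\]
\end{theorem}

Consequently, no post-processing that preserves the predicted class can recover $\eta$ in general. This rules out $\Psi^\gamma$, temperature scaling~\cite{guo}, and their composition~\cite{kk}, however much validation data is available.

\section{Recovering class-posterior probability after memorization}\label{sec:recover}
In this section, we show that a network trained with the focal loss still determines $\eta$, even where its decision is wrong.

\subsection{Proposed transformation}
Write $f(x)=g(h(x))$, where $h(x)=\sigma(W_1x)$ is the first hidden layer. For each label $y$, we let the network fit $y$ at the test input:
\begin{equation}\label{eq:local}
\delta^y\in\arg\min_\delta\Big\{\ell_y\big(g(h(x)+\delta)\big)+\frac{n\lambda_n}{2\|x\|^2}\|\delta\|^2\Big\},\qquad q^y=\softmax\big(g(h(x)+\delta^y)\big).
\end{equation}
Consider the continuous-time Markov chain on the labels that jumps from $y$ to $j\ne y$ at the rate
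\[
Q_{yj}=\varphi^\gamma(q^y_y)\,q^y_j>0 .
\]
We define $\hat\eta(x)$ as its stationary distribution. Our next theorem shows that this is the right estimate (the proof is in Appx.~\ref{app:recover}).

\begin{theorem}\label{thm:recover}
For all $K\ge2$, $L\ge2$, $\gamma\ge0$, $\rho>0$, and every law of $(u,y)$, networks trained with the focal loss satisfy
\[
\E\|\hat\eta(x)-\eta(u)\|_1\to0 .
\]
Hence predicting the largest entry of $\hat\eta(x)$ is Bayes consistent. This holds for any measurable $\delta^y$ that attain the minimum in Eq.~\eqref{eq:local} up to $o_P(1)$.
\end{theorem}

The transformation has no tuning parameter, and it needs only the trained weights and the number $n\lambda_n$. It contains $\Psi^\gamma$ as a special case. Indeed, if all $\delta^y$ vanish, then $Q_{yj}=\varphi^\gamma(q_y)q_j$, and detailed balance gives $\hat\eta=\Psi^\gamma(q)$.

\subsection{Numerical illustration}
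The affected subpopulations in the proofs of Thms.~\ref{thm:main} and~\ref{thm:focal} are very small. In the following exactly solvable example, one input in ten is affected (the proof is in Appx.~\ref{app:example}).

\begin{proposition}\label{prop:example}
Let $K=3$, $L=2$, and $\gamma=0$. Let $u$ take two values, with probabilities $\frac9{10}$ and $\frac1{10}$, at which $\eta$ equals $(\frac12,\frac12,0)$ and $\frac1{241}(88,88,65)$. There is $\rho\approx0.17$ such that, at the second value,
\[
\softmax(f(x))\to\tfrac{(4,4,5)}{13},\qquad q^1\to\tfrac{(16,1,5)}{22},\qquad q^2\to\tfrac{(1,16,5)}{22},\qquad q^3\to\tfrac{(4,4,5)}{13}.
\]
\end{proposition}

Here the cross-entropy network predicts the least likely class. The stochastic matrix formed by the limits of $q^1,q^2,q^3$ has the stationary distribution $\frac1{241}(88,88,65)$, in agreement with Thm.~\ref{thm:recover}.

\subsection{Discussion}
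The closest earlier analyses concern linear models. In essentially our data model, Shamir~\cite{shamir} showed that the binary maximum-margin predictor asymptotically minimizes a squared hinge loss. Zhou et al.~\cite{moreau} related overfitting to Moreau envelopes for Gaussian features. The idea that memorization replaces a loss by an envelope comes from these works. Benign overfitting has also been proved for particular label models, for multiclass linear classifiers~\cite{wmt} and binary two-layer networks~\cite{kys}. Thm.~\ref{thm:main} instead ranges over all label laws and a whole class of losses.

The low-rank bias of weight decay is known~\cite{jacot,sukenik}, and our limit problem resembles the unconstrained features models that describe training representations~\cite{fang,sukenik}. Calibrated losses can also fail on a restricted hypothesis class~\cite{long}, and memorization can hurt minority groups through spurious features~\cite{sagawa}. Our examples involve neither a restricted class nor a spurious feature. Item~2 of Thm.~\ref{thm:main} gives one theoretical advantage of the squared loss, whose good accuracy was reported in~\cite{hui}, and Item~3 shows the limit of this advantage.

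Overconfidence and its correction have been analyzed for high-dimensional binary linear models~\cite{bai,lisur}. Fitting each hypothetical label at test time is the idea behind conditional normalized maximum likelihood~\cite{acnml}, which normalizes the diagonal entries $q^y_y$. Our estimate uses all the entries. Stationary distributions also appear in pairwise coupling~\cite{wu}.

Our results have several limitations. They concern approximate global minimizers, and we do not show that gradient descent finds them or solves Eq.~\eqref{eq:local}. Condition~\eqref{eq:nuisance} requires the input dimension to exceed the sample size. The failures occur when the weight decay is weak enough to allow memorization, so they do not rule out consistency under stronger regularization. Finally, Thm.~\ref{thm:main} does not cover losses that are non-analytic or not shift-invariant.

\section{Conclusions}
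With three or more classes, classification-calibration does not guarantee consistency for networks that memorize. Among the convex analytic losses that we considered, the only exception is the squared loss at depth two. The focal loss also loses its guarantee. Nevertheless, the class-posterior probability can be recovered from a focal-loss network of any depth by examining how it would fit each label.

\appendix
\section{Proofs}
Every result in the main text relies on Lem.~\ref{lem:reduce}. The two negative parts of Thm.~\ref{thm:main} also use Lem.~\ref{lem:probe}, and Item~1 uses Lem.~\ref{lem:rigid}. Symbols introduced inside a proof are local to it.

\subsection*{Proof index:}
\begin{itemize}
\item Appx.~\ref{app:reduce}--\ref{app:rigid}: Lems.~\ref{lem:reduce}--\ref{lem:rigid}
\item Appx.~\ref{app:convex}--\ref{app:steiner}: Proof of Thm.~\ref{thm:main}
\item Appx.~\ref{app:facts}: Lem.~\ref{lem:facts}
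\item Appx.~\ref{app:binary}--\ref{app:example}: Proofs of Prop.~\ref{prop:binary}, Thm.~\ref{thm:focal}, Thm.~\ref{thm:recover}, and Prop.~\ref{prop:example}
\end{itemize}

\subsection{Lem.~\ref{lem:reduce}: Training reduces to a deterministic problem}\label{app:reduce}
A \emph{head} is a list $A=(A_2,\dots,A_L)$ of matrices of any compatible sizes, where $A_L$ has $K$ rows. Put $\|A\|^2=\sum_l\|A_l\|^2$ and $\Pi=\prod_l\|A_l\|$. For biases $b=(b_2,\dots,b_L)$, define
\begin{align*}
F_{A,b}(a)&=b_L+A_L\sigma(b_{L-1}+\cdots+A_3\sigma(b_2+A_2a)),\\
M_y(A,b)&=\min_a\big\{\ell_y(F_{A,b}(a))+\tfrac\rho2\|a\|^2\big\}.
\end{align*}
For $L=2$, this means $F_{A,b}(a)=b_2+A_2a$. The map $F_{A,b}$ is $\Pi$-Lipschitz. We call a minimizer $a^y$ a \emph{code}, $z^y=F_{A,b}(a^y)$ the \emph{training logits}, and $z^0=F_{A,b}(0)$ the \emph{test logits}.

A \emph{configuration} is a head together with a measurable function $b(u)$. Its objective and the optimal value are
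\[
\J(A,b)=\E\,M_y(A,b(u))+\tfrac\rho2\|A\|^2,\qquad V=\inf\J .
\]

We record three facts. First, $M_y$ is upper semicontinuous in $b$, so an infimum over $b$ may be taken over a countable dense set containing $0$. Exhausting this set by finite sets and using dominated convergence gives
\begin{equation}\label{eq:pointwise}
V=\inf_A\Big\{\E\inf_b\sum_y\eta_y(u)M_y(A,b)+\tfrac\rho2\|A\|^2\Big\}.
\end{equation}
It also shows that functions $b(u)$ with finitely many values suffice to approach $V$.

Second, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\|A\|^2+\E\|a^y\|^2\ge L\big(\Pi^2\,\E\|a^y\|^2\big)^{1/L}.
\end{equation}

Third, call a head a \emph{chain} in the unit direction $\nu$ if $A_2,\dots,A_{L-1}$ are nonnegative scalars and $A_L$ is a nonnegative multiple of $\nu$. With large hidden biases, a chain realizes $a\mapsto z+\Pi a\nu$ on any given bounded interval, for any $z$. By balancing the norms, finitely many training logits $z(u)+\xi(u,y)\nu$ can thus be realized with total penalty $\frac{\rho L}2(\E\xi^2)^{1/L}$.

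Now put $R=(n/\kappa_n)^{1/(2L)}$, so that $\lambda_n=\rho/R^2$. To a trained network we associate the configuration
\[
\hat A_l=W_l/R,\qquad \hat b_2(u)=R^{L-1}\hat A_2\,h((u,0)),\qquad \hat b_l=0\quad(l>2).
\]
Here $\hat A_1=W_1/R$ is not part of the head $\hat A$.

\begin{lemma}\label{lem:reduce}
For every loss, trained networks have the following properties.
\begin{enumerate}
\item For a constant $T\ge1$, we have $\|\hat A_l\|\le T$ for all $l\ge1$ with probability tending to one.
\item At a test input, $g(h(x)+\delta)=F_{\hat A,\hat b(u)}(e+R^{L-1}\delta)$ for all $\delta$, where $\|e\|=o_P(1)$. In particular, $f(x)=z^0+o_P(1)$.
\item If $u$ takes finitely many values, then $\J(\hat A,\hat b)\le V+o_P(1)$.
\item For any law of $(u,y)$ and any Lipschitz loss $\tilde\ell\le\ell$, we have $\tilde\J(\hat A,\hat b)\le V+o_P(1)$. Here $\tilde\J$ is defined with $\tilde\ell$, and $V$ with $\ell$.
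\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Items 1 and 2.} Comparison with the zero network proves Item~1. The identity in Item~2 follows from homogeneity, with $e=R^{L-1}(h(x)-h((u,0)))$. Given the sample,
\[
\E\|e\|^2\le R^{2L}\|\hat A_1\|^2\|\E\zeta\zeta^\top\|_\op ,
\]
which is $o_P(1)$ by Eq.~\eqref{eq:nuisance}.

\textbf{Upper bound on the training objective.} We show that $\inf J_n\le V+o_P(1)$. Fix $\eps>0$ and a configuration with $\J\le V+\eps$ whose biases and codes $a(u,y)$ take finitely many values. Let $c$ bound the absolute values of all code entries, and replace $b_2$ by $b_2-cA_2\mathbf1$. Feeding $a+c\mathbf1\ge0$ to the head then gives the same outputs.

Two-layer ReLU networks are uniformly dense in the continuous functions on a compact set~\cite{leshno}. Together with Lusin's theorem, this lets us approximate the biases, boundedly and in probability, by functions $B_l\sigma(Uu)$. We fix $U$ and $B_l$ so that the expected loss at the given codes increases by at most $\eps$.

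Let $C$ have the columns $a(u_i,y_i)$, and put $N=C(ZZ^\top)^{-1}Z$, so that $N\zeta_i=a(u_i,y_i)$. Define
\[
W_1=\begin{pmatrix}R^{1-L}c\mathbf1e_1^\top&R^{1-L}N\\U&0\end{pmatrix},\qquad
W_l=\begin{pmatrix}RA_l&R^{l-L}B_l\\0&I\end{pmatrix},\qquad
W_L=\begin{pmatrix}RA_L&B_L\end{pmatrix},
\]
where $1<l<L$, and pad with zeros. At $x_i$, this network evaluates the head at $a(u_i,y_i)+c\mathbf1$ with biases $B_l\sigma(Uu_i)$. The blocks $RA_l$ have penalty $\frac\rho2\|A\|^2$. By Eq.~\eqref{eq:nuisance}, the block containing $N$ has penalty $(1+o_P(1))\frac\rho{2n}\|C\|^2$. All other blocks have penalty $O(\lambda_n)=o(1)$. The law of large numbers gives $J_n\le V+2\eps+o_P(1)$.

\textbf{Lower bound on the training objective.} For a trained network, let $a_i=R^{L-1}(h(x_i)-h((u_i,0)))$. Then $f(x_i)=F_{\hat A,\hat b(u_i)}(a_i)$. Since $\sigma$ is a contraction, Eq.~\eqref{eq:nuisance} gives $\frac1n\sum_i\|a_i\|^2\le(1+o_P(1))\|\hat A_1\|^2$. Hence
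\begin{equation}\label{eq:empirical}
\frac1n\sum_iM_{y_i}(\hat A,\hat b(u_i))+\tfrac\rho2\|\hat A\|^2\le J_n+o_P(1)\le V+o_P(1).
\end{equation}

\textbf{Item 3.} Each empirical frequency of $(u,y)$ is $1+o_P(1)$ times its probability, and $M_y\ge0$. So the claim follows from Eq.~\eqref{eq:empirical}.

\textbf{Item 4.} Eq.~\eqref{eq:empirical} also holds with $\tilde M_y\le M_y$. It suffices to bound the expectation of $\tilde M_y$ by its empirical mean plus $o_P(1)$, uniformly over networks whose rescaled matrices satisfy $\|A_l\|\le T$.

If $\tilde\ell$ is $G$-Lipschitz, comparison with $a=0$ shows that its codes have norm at most $D=2GT^{L-1}/\rho$. The right singular vectors of $A_2$ with singular values above $\eps$ span a space of dimension at most $T^2/\eps^2$. Take an $\eps$-net $a_1,\dots,a_m$ of the ball of radius $D$ in this space, where $m$ does not depend on $n$. For every $\|a\|\le D$, some $a_k$ satisfies $\|A_2(a-a_k)\|\le(D+T)\eps$ and $\|a_k\|\le\|a\|+\eps$. Restricting the minimum in $\tilde M_y$ to the net therefore changes it by $O(\eps)$, uniformly.

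The restricted minimum is the minimum of $m$ functions from the class $\mathcal F$ of all maps
\[
(u,y)\mapsto\tilde\ell_y(F_{A,b(u)}(a))+\tfrac\rho2\|a\|^2,
\]
where $(A,b)$ is associated with such a network and $\|a\|\le D$. Let $\mathfrak R(\mathcal F)=\E\sup_{\phi\in\mathcal F}\frac1n\sum_is_i\phi(u_i,y_i)$, with independent random signs $s_i$. By $2\min(\phi,\phi')=\phi+\phi'-|\phi-\phi'|$ and the contraction inequality, the class of these minima has complexity at most $m\mathfrak R(\mathcal F)$.

We bound $\mathfrak R(\mathcal F)$ with two known inequalities. First, composing an $\R^K$-valued class with $G$-Lipschitz functions gives complexity at most $\sqrt2G$ times the sum of the complexities of its coordinates~\cite{maurer}. Second, for a vector-valued class $\mathcal H$,
\[
\E\sup_{\|B\|\le T,\,\phi\in\mathcal H}\Big\|\sum_is_i\sigma(B\phi(u_i))\Big\|\le2T\,\E\sup_{\phi\in\mathcal H}\Big\|\sum_is_i\phi(u_i)\Big\|
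\]
by~\cite[Lemma~1]{grs}. The input to $A_2$ is $\sigma(R^LA_1(u,0))+a$. Peeling off the layers therefore yields
\[
\mathfrak R(\mathcal F)=O\big((R^L+1)/\sqrt n\big)=O(\kappa_n^{-1/2})\to0 .
\]
The class of minima contains a constant function, so its largest one-sided deviation is nonnegative. Symmetrization and Markov's inequality show that this deviation is $o_P(1)$. Letting $\eps\to0$ completes the proof.
\end{proof}

\subsection{Lem.~\ref{lem:probe}: A small subpopulation detects failure}
Let $P_0$ be a finitely supported law of $(u,y)$. Let $P_*$ put all its mass on a new signal value $u_*$, whose posterior $\eta$ has a unique largest entry $\eta_j$. Write $\J_0$ and $\J_*$ for the objectives under these laws, each including the penalty on the head. Put
\[
V_0=\inf\J_0,\qquad V_*=\lim_{s\downarrow0}\ \inf\{\J_*:\J_0\le V_0+s\}.
\]
The value $V_*$ is finite, since these heads have bounded norm and we may take $b(u_*)=0$. Call a sequence of configurations \emph{admissible} if $\J_0\to V_0$ and $\limsup\J_*\le V_*$.

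\begin{lemma}\label{lem:probe}
Suppose that every admissible sequence satisfies $\liminf(z^0_j-\max_iz^0_i)<0$ at $u_*$. Then the loss fails at $(L,\rho)$.
\end{lemma}

\begin{proof}
Under $(1-\eps)P_0+\eps P_*$, the optimal value satisfies $V\le(1-\eps)V_0+\eps V_*$. A configuration with $\J\le V+\eps^2$ therefore satisfies
\[
(1-\eps)(\J_0-V_0)+\eps(\J_*-V_*)\le\eps^2 .
\]
So any choice of such configurations along $\eps\to0$ is admissible. By the hypothesis, there is $\eps>0$ for which all of them satisfy $z^0_j-\max_iz^0_i<-\eps$. For this law, Lem.~\ref{lem:reduce} shows that the probability of predicting $j$ given $u=u_*$ tends to zero.
\end{proof}

\subsection{Lem.~\ref{lem:rigid}: A functional equation has only quadratic solutions}\label{app:rigid}
Let $\partial_{ij}$ be the derivative in the direction $e_i-e_j$.

\begin{lemma}\label{lem:rigid}
Let $K\ge3$ and $v=e_1-e_3$. Let $(P_y)$ be a symmetric family of shift-invariant polynomials such that
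\begin{equation}\label{eq:functional}
\partial_{12}\partial_{13}P_1(z+tv)=\partial_{12}\partial_{13}P_3(z-tv)\qquad\text{whenever }z_1=z_2,\ t\in\R .
\end{equation}
Then the Hessian of each $P_y$ on $\cE$ is a constant multiple of the identity.
\end{lemma}

\begin{proof}
Write $P=P_1$, and let $S$ exchange coordinates $1$ and $3$. Since $P_3=P\circ S$, the right side of Eq.~\eqref{eq:functional} equals $\partial_{23}\partial_{13}P(Sz+tv)$.

Restrict to a plane on which $z_1+z_2+z_3$ and $z_4,\dots,z_K$ are fixed. Use the coordinates $s=(z_1-z_3)/2$ and $a=2z_2-z_1-z_3$. Then $z_1-z_2=s-a/2$, the map $S$ changes the sign of $s$, and
\[
\partial_{12}=\tfrac12\partial_s-3\partial_a,\qquad\partial_{23}=\tfrac12\partial_s+3\partial_a .
\]
Eq.~\eqref{eq:functional} says that one polynomial $\Phi(t,a)$ satisfies both
\[
\partial_{12}\partial_{13}P=\Phi(s-a/2,a),\qquad\partial_{23}\partial_{13}P=\Phi(s+a/2,a).
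\]
Applying $\partial_{23}$ to the first identity and $\partial_{12}$ to the second, we obtain
\begin{equation}\label{eq:star}
(3\Phi_a-\Phi_t)(s-a/2,a)+(3\Phi_a+\Phi_t)(s+a/2,a)=0 .
\end{equation}

\textbf{First reflection.} A polynomial solution of Eq.~\eqref{eq:star} that vanishes at $a=0$ is zero. Indeed, a lowest term $a^k\phi(t)$ with $k\ge1$ would leave the term $6ka^{k-1}\phi(s)$ uncancelled. The polynomial $\Phi(t,-a)$ also solves Eq.~\eqref{eq:star}, and it agrees with $\Phi$ at $a=0$. Hence $\Phi$ is even in $a$. Writing $\Phi=\phi_0(t)+a^2\phi_2(t)+O(a^4)$, the coefficient of $a$ in Eq.~\eqref{eq:star} gives
\begin{equation}\label{eq:second}
12\phi_2+\phi_0''=0 .
\end{equation}

\textbf{Second reflection.} Exchanging coordinates $2$ and $3$ preserves $P$, and so it preserves $\partial_{12}\partial_{13}P$. It maps $(t,a)$, where $t=z_1-z_2$, to $(2t+a,-3t-2a)$.

\textbf{Conclusion.} The two reflections show that $\Phi$ is invariant under $(t,a)\mapsto(2t+a,3t+2a)$. This map multiplies $\sqrt3t\pm a$ by $(2+\sqrt3)^{\pm1}$. Expanding $\Phi$ in these two linear forms, we get $\Phi=\sum_jc_j(3t^2-a^2)^j$. Eq.~\eqref{eq:second} becomes
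\[
\sum_{j\ge1}6j(2j-3)3^{j-1}c_jt^{2j-2}=0 .
\]
Since $j$ is an integer, $c_j=0$ for all $j\ge1$. Thus $\Phi$ is constant.

On each plane we now have $\partial_{12}\partial_{13}P=\partial_{23}\partial_{13}P=\partial_{32}\partial_{12}P=\Phi$, where the last identity follows by exchanging $2$ and $3$. Since $\partial_{13}=\partial_{12}+\partial_{23}$, this gives $\partial_{12}^2P=\partial_{13}^2P=\partial_{23}^2P=2\Phi$. The same holds for every triple $\{1,j,k\}$. Hence all $\partial_{ij}^2P$ equal one polynomial, which is constant in every direction $e_1-e_j$ and is therefore constant. A quadratic form on $\cE$ is determined by its values at the vectors $e_i-e_j$, which proves the claim.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}, Item 1: Every loss other than the squared loss fails}\label{app:convex}
\begin{proof}
Let $\nu=(e_1-e_3)/\sqrt2$, and let $S$ exchange coordinates $1$ and $3$. Let $P_0$ have a single signal value, with posterior $(e_1+e_3)/2$.

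\textbf{Step 1: the optimal heads.} Define
\[
w(s)=\min_{|s'|\le s}\ \inf_z\tfrac12\big[\ell_1(z+s'\nu)+\ell_3(z-s'\nu)\big].
\]
The inner infimum is finite and convex in $s'$, so $w$ is continuous. By convexity and symmetry, $w(0)=\inf_{z_1=z_3}\ell_1(z)$ and $w(\infty)=\inf\ell_1$. Classification-calibration at $\eta=e_1$ gives $w(0)>w(\infty)$.

For any training logits, put $\tilde z=(z^1+Sz^3)/2$. Then
\[
\tfrac12[\ell_1(z^1)+\ell_3(z^3)]\ge\ell_1(\tilde z)=\tfrac12[\ell_1(\tilde z)+\ell_3(S\tilde z)]\ge w\big(\tfrac12|\nu^\top(z^1-z^3)|\big).
\]
The last argument is at most $s=\|A_L^\top\nu\|\prod_{l=2}^{L-1}\|A_l\|\,(\E\|a^y\|^2)^{1/2}$. The AM--GM inequality yields
\begin{equation}\label{eq:rankone}
\J_0\ge w(s)+\tfrac{\rho L}2s^{2/L}+\tfrac\rho2\|A_L-\nu\nu^\top A_L\|^2 .
\end{equation}
Chains approach this bound, so $V_0=\min_s\{w(s)+\frac{\rho L}2s^{2/L}\}$.

All minimizers are positive when $\rho$ is below some $\rho_0>0$. The minimizers are nonincreasing in $\rho$, so the minimizer $s(\rho)$ is unique for all but countably many $\rho$. Fix such a $\rho<\rho_0$. When $\J_0\to V_0$, tightness in Eq.~\eqref{eq:rankone} forces
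\[
\|A_l\|\to s(\rho)^{1/L},\qquad\|A_L-\nu\nu^\top A_L\|\to0,\qquad\Pi^2/\rho\to\tau:=s(\rho)^{2-2/L}/\rho .
\]
Note that $\tau$ is strictly decreasing in $\rho$.

\textbf{Step 2: the small subpopulation.} For $\eta$ with positive entries and any $\tau>0$, let
\[
C(z)=\sum_y\eta_y\min_r\Big\{\ell_y(z+r\nu)+\frac{r^2}{2\tau}\Big\},\qquad z\in\cE .
\]
The minimizing $r_y$ is the unique solution of $r+\tau\nu^\top\nabla\ell_y(z+r\nu)=0$. The derivative of the left side in $r$ is at least $1$. Hence $r_y$ and $g_y(z,\tau)=\nabla\ell_y(z+r_y\nu)$ are analytic on $\cE\times[0,\infty)$. The function $C$ is convex and analytic, with gradient $\sum_y\eta_yg_y$.

The common recession directions of the $\ell_y$ in $\cE$ form a convex cone that is invariant under permutations. The orbit of a nonzero vector sums to zero and spans $\cE$. So the cone is $\{0\}$, since otherwise the loss would be constant. Consequently, if each $\ell_y$ stays bounded at points within a bounded distance of $z\in\cE$, then $z$ stays bounded. In particular, $C$ is coercive. An analytic coercive function is not constant on a segment, so $C$ has a unique minimizer $z_\tau(\eta)$, which is continuous in $\eta$.

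Give $u_*$ the posterior $\eta$, and take $\tau$ from Step~1. The optimal chain shows that $V_*\le\min C+\frac\rho2(L-1)s(\rho)^{2/L}$. Along an admissible sequence, the codes at $u_*$ are bounded. By Step~1, $z^y=z^0+r'_y\nu+o(1)$ with $|r'_y|\le\Pi\|a^y\|$. Thus $\bar z^0$ is bounded, and each of its limit points $z$ satisfies $C(z)\le\min C$. Therefore $\bar z^0\to z_\tau(\eta)$.

Call $\tau$ \emph{good} if $z_\tau(\eta)_j$ is maximal whenever $\eta_j$ is the unique largest entry of $\eta$. By Lem.~\ref{lem:probe}, the loss fails unless $\tau$ is good. It remains to show that a loss with uncountably many good $\tau$ is a squared loss.

\textbf{Step 3: an analytic identity.} Fix a basis of $\cE$, and let $D_y(z,\tau)=(-1)^y\det(g_i:i\ne y)$, so that $\sum_yD_yg_y=0$. By symmetry, $g_y(0,0)=-c\bar e_y$ for some $c$. We have $c\ne0$, since otherwise $0$ would minimize $\ell_1$, contrary to classification-calibration. Hence the $D_y(0,0)$ are equal and nonzero. By analyticity, $D_1(0,\tau)\ne0$ for all but countably many $\tau$.

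Take a good $\tau$ with $D_1(0,\tau)\ne0$. By continuity, $z_\tau(\eta)_j$ is maximal whenever $\eta_j$ is maximal. In particular, $z_\tau$ maps the uniform vector to $0$. For $\eta$ near the uniform vector, the $g_y$ have rank $K-1$ at $z_\tau(\eta)$. So $\eta$ is proportional to $(D_y)$ there, and $z_\tau$ is injective on this neighborhood.

Within this neighborhood, the vectors with $\eta_1=\eta_2>\max_{i>2}\eta_i$ form a manifold of dimension $K-2$. It is mapped into $H=\{z\in\cE:z_1=z_2\}$, which has the same dimension. By invariance of domain, $D_1=D_2$ on an open subset of $H$. Analyticity in $z$, and then in $\tau$, gives $D_1=D_2$ on all of $H\times[0,\infty)$.

\textbf{Step 4: Taylor expansion.} Suppose that $\ell_y$ is not of the form $\ell_y(0)-c\bar z_y+\frac\alpha2\|\bar z\|^2$. Then we can write
\[
\ell_y(z)=\ell_y(0)-c\bar z_y+\tfrac\alpha2\|\bar z\|^2+P_y(z)+O(\|\bar z\|^{k+1}),
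\]
where $(P_y)$ is symmetric, shift-invariant, homogeneous of degree $k\ge2$, and not a constant multiple of $\|\bar z\|^2$.

Let $z\in H$, and let $\eps=\|z\|+\tau$ be small. Put $\pi_y=D_y/\sum_iD_i=1/K+O(\eps)$ and $z^y=z-\tau\nu\nu^\top g_y$. Since $\sum_y\pi_yg_y=0$, we have exactly $\sum_y\pi_yz^y=z$. Take the inner product of $\sum_y\pi_yg_y=0$ with $e_1-e_2$. The linear part of the loss contributes $-c(\pi_1-\pi_2)=0$, and the term with $\alpha$ contributes $\alpha(z_1-z_2)=0$. Thus
\[
\sum_y\pi_y\,\partial_{12}P_y(z^y)=O(\eps^k).
\]
Put $t=c\tau/2$ and $v=e_1-e_3$. Up to $O(\eps^2)$, we have $z^1=z+tv$, $z^3=z-tv$, and $z^y=z$ for the other labels. The terms of degree $k-1$ give the polynomial identity
\[
\partial_{12}P_1(z+tv)+\partial_{12}P_3(z-tv)+\sum_{y\ne1,3}\partial_{12}P_y(z)=0 .
\]
Its derivative in $t$ is Eq.~\eqref{eq:functional}, so Lem.~\ref{lem:rigid} contradicts the choice of $P_y$.

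Hence $\ell_y(z)=\ell_y(0)-c\bar z_y+\frac\alpha2\|\bar z\|^2$. Nonnegativity gives $\alpha>0$, and classification-calibration gives $c>0$. This is a squared loss.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}, Item 2: The squared loss is consistent at depth two}
Rescaling the weights and the objective multiplies $\rho$ by a constant. Here and in Appx.~\ref{app:steiner}, we may therefore take $\ell_y(z)=\frac12\|\bar z-\bar e_y\|^2$.

\begin{proof}
Let $\bar A$ be $A_2$ with centered columns, and let $B=(I+\bar A\bar A^\top/\rho)^{-1}$. Write $\|z\|_B^2=z^\top Bz$. Then $M_y=\frac12\|\bar z^0-\bar e_y\|_B^2$, and so
\[
\sum_y\eta_yM_y=\inf_b\sum_y\eta_yM_y+\tfrac12\|\bar z^0-\bar\eta\|_B^2 ,
\]
where the infimum is at most $\frac12$. The loss $\tilde\ell=\min(\ell,8)$ is Lipschitz, and $\tilde M_y=\min(M_y,8)$. If one $M_y$ exceeds $8$, then all of them exceed $2$, because $B\preceq I$. In every case,
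\[
\sum_y\eta_y\tilde M_y\ge\inf_b\sum_y\eta_yM_y+\min\big\{1,\tfrac12\|\bar z^0-\bar\eta\|_B^2\big\}.
\]
By Eq.~\eqref{eq:pointwise} and Lem.~\ref{lem:reduce}, the last term is $o_P(1)$ for trained networks. Moreover, $B\succeq(1+T^2/\rho)^{-1}I$ with probability tending to one. Thus the centered logits converge to $\bar\eta(u)$, which implies consistency.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}, Item 3: The squared loss fails at greater depth}\label{app:steiner}
\begin{proof}
We identify logits that differ by a shift, and we measure them after centering. Let $d_i=e_i-(e_1+e_2+e_3)/3$ for $i\le3$, and let $d=\|d_i\|=\sqrt{2/3}$. For $i=2,3$, put
\[
v_i=e_1-e_i,\qquad c_i=-d_i/d,\qquad X_*=c_i^\top v_i=\sqrt2\cos30^\circ .
\]
Then $c_2+c_3=d_1/d$. The vectors $v_i$ and $c_i$ lie on the same side of $d_1$, at angles $30^\circ$ and $60^\circ$ from it. Let $P_0$ have two equally likely signal values, indexed by $i=2,3$, with posteriors $(e_1+e_i)/2$. Let $u_*$ have the posterior $\eta=(\frac12,\frac14,\frac14,0,\dots,0)$.

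\textbf{Step 1: a candidate head.} For $0<g\le1$, let $X=(1+2g)d/2$ and $h=2X^{1/L}$. Scalar layers followed by three units realize, on any bounded interval,
\begin{equation}\label{eq:steiner}
F(hs)=z+d_1\sigma(s-\beta_1)-gd_2\sigma(s-\beta_2)+gd_3\sigma(\beta_3-s),
\end{equation}
where $z$ and the $\beta_j$ are set by the biases. The norms of the three slopes sum to $2X$. So after balancing the units and the layers, we have $\|A_l\|=X^{1/L}$ for all $l$.

At signal value $i$, use the codes $\pm h/2$ and keep only units $1$ and $i$ active. The two training logits then differ by $d_1-gd_i$, and the total penalty is $\frac{\rho L}2X^{2/L}$. For $g=1$ the loss can be made zero, so $V_0\le\frac{\rho L}2X_*^{2/L}$.

\textbf{Step 2: a matching lower bound.} Let $\rho$ be small, and consider any configuration with $\J_0\le\frac{\rho L}2(1.01X_*)^{2/L}$. At signal value $i$, let $\Delta_i=z^1-z^i$ and $h_i=\|a^1-a^i\|$. Write the difference of the two inputs to $A_{L-1}$ as $k_ip_i$, where $k_i\ge0$ and $p_i$ is a unit vector. Let $o_j$ be the centered columns of $A_L$ and $w_j$ the rows of $A_{L-1}$. Then
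\[
\Delta_i=k_i\sum_jD_{ij}(w_j^\top p_i)\,o_j\qquad\text{for some }D_{ij}\in[0,1].
\]
We have $k_i\le h_i\prod_{l=2}^{L-2}\|A_l\|$ and $N:=\sum_j\|o_j\|\|w_j\|\le\|A_L\|\|A_{L-1}\|$. Also $\E\|a^y\|^2\ge(h_2^2+h_3^2)/8\ge h_2h_3/4$. By Eq.~\eqref{eq:amgm},
\begin{equation}\label{eq:low1}
\J_0\ge\tfrac1{16}\sum_i\|\Delta_i-v_i\|^2+\tfrac{\rho L}2\big(N^2k_2k_3/4\big)^{1/L}.
\end{equation}
In particular, $\Delta_i=v_i+O(\sqrt\rho)$ and $k_i>0$.

Let $2\theta$ be the angle between $p_2$ and $p_3$. In the plane of the $d_i$, let $c_i'$ be the unit vector at angle $\phi\in[30^\circ,60^\circ]$ from $d_1$, on the side of $v_i$. Then
\[
\|c_2'p_2^\top+c_3'p_3^\top\|_\op=2\max(\cos\phi\cos\theta,\ \sin\phi\sin\theta).
\]
Suppose that this is at most $1$. Then $\|\sum_iD_{ij}(w_j^\top p_i)c_i'\|\le\|w_j\|$, since the left side is convex in $(D_{2j},D_{3j})$ and the bound holds at the four corners of $[0,1]^2$. Hence $\sum_ic_i'^\top\Delta_i/k_i\le N$, and so
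\begin{equation}\label{eq:cert}
N^2k_2k_3/4\ge(c_2'^\top\Delta_2)(c_3'^\top\Delta_3).
\end{equation}

If $\theta>35^\circ$, the choice $\phi=\max(90^\circ-\theta,30^\circ)$ is allowed. It gives $c_i'^\top v_i\ge\sqrt2\cos25^\circ>1.04X_*$, which contradicts the assumed bound on $\J_0$ for small $\rho$. Thus $\theta\le35^\circ$. Since $\sqrt3\sin35^\circ<1$, we may take $\phi=60^\circ$, that is, $c_i'=c_i$. We obtain
\begin{equation}\label{eq:low2}
\J_0\ge\tfrac1{16}\sum_i\|\Delta_i-v_i\|^2+\tfrac{\rho L}2\big[(c_2^\top\Delta_2)(c_3^\top\Delta_3)\big]^{1/L}.
\end{equation}
For small $\rho$, the right side is strictly convex on a fixed small ball around $(v_2,v_3)$, with an interior minimizer. By stationarity and symmetry, this minimizer is $\Delta_i=d_1-gd_i$, where $g=g(\rho)<1$ and $g\to1$ as $\rho\to0$. The head in Step~1 with this $g$ attains the bound, so it is optimal for $P_0$.

\textbf{Step 3: all nearly optimal heads have this form.} Fix a small $\rho$ and an admissible sequence. The inequalities leading to Eq.~\eqref{eq:low2} become tight. Hence $\Delta_i\to d_1-gd_i$, $\|A_l\|\to X^{1/L}$, and $h_i\to h$. Moreover, both $k_i$ converge to $k=hX^{(L-3)/L}$, and $Nk\to2X$.

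For each unit with nonzero weights, put mass $k\|o_j\|\|w_j\|$ at the point
\[
(o,\xi_2,\xi_3,D_2,D_3)=\Big(\frac{o_j}{\|o_j\|},\frac{w_j^\top p_2}{\|w_j\|},\frac{w_j^\top p_3}{\|w_j\|},D_{2j},D_{3j}\Big)
\]
of a fixed compact set. Along a subsequence, these measures converge weakly to a measure $\mu$ of mass $2X$. Write $x_i=D_i\xi_i$. By Step~2, $\|x_2c_2+x_3c_3\|\le1$ on the support of $\mu$. On the other hand,
\[
\int o^\top(x_2c_2+x_3c_3)\,d\mu=\sum_ic_i^\top(d_1-gd_i)=2X .
\]
Therefore, on the support of $\mu$,
\[
o=x_2c_2+x_3c_3,\qquad x_2^2+x_3^2-x_2x_3=1 .
\]
When $x_2x_3\ge0$ and $|x_i|\le1$, the only solutions of the second equation are $\pm(1,0)$, $\pm(0,1)$, and $\pm(1,1)$.

Since $\int x_2o\,d\mu=d_1-gd_2=d[(1+g)c_2+c_3]$, we have $\int x_2x_3\,d\mu=d>0$ and $\int x_2^2\,d\mu=(1+g)d$. The same holds for $x_3^2$. So some point of the support has $\xi_2=\xi_3=\pm1$, which forces $\|p_2-p_3\|\to0$. It follows that $\xi_2=\xi_3$ on the whole support. Hence $x_2x_3\ge0$ and $|\xi_2|=1$ there. Consequently, $\xi_2o$ takes the values $c_2+c_3$, $c_2$, and $c_3$, with masses $d$, $gd$, and $gd$.

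\textbf{Step 4: the small subpopulation.} At $u_*$, the codes $a^1,a^2,a^3$ and the logits $z^0,\dots,z^3$ are bounded. Put $a^0=0$. Let $p^y$ be the input to $A_{L-1}$ at $a^y$, and let $s_y=p_2^\top(p^y-p^0)/k$. Then $s_0=0$ and $h|s_y|\le\|a^y\|+o(1)$.

We have $z^y-z^{y'}=\sum_jD_jw_j^\top(p^y-p^{y'})o_j$ for some $D_j\in[0,1]$. Since $|\xi_2|=1$ on the support of $\mu$, the components of the $w_j$ orthogonal to $p_2$ contribute $o(1)$. Along a further subsequence, the limits therefore satisfy
\begin{equation}\label{eq:zono}
z^y-z^{y'}\in(s_y-s_{y'})\mathcal Z_g\quad(0\le y,y'\le3),\qquad\mathcal Z_g=[0,1]d_1-[0,g]d_2-[0,g]d_3 .
\end{equation}

For comparison, use Eq.~\eqref{eq:steiner} at $u_*$ with $\beta_1=\frac3{4g}-\frac34$, $\beta_2=\beta_3=0$, and the values $s=\frac3{4g},0,-\frac3{2g}$ for labels $1,2,3$. With a suitable $z$, the training logits are
\begin{equation}\label{eq:bend}
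z^1=(1,0,0),\qquad z^2=(\tfrac14,\tfrac34,0),\qquad z^3=(-\tfrac14,\tfrac14,1),
\end{equation}
padded with zeros. Their expected loss is $\frac1{32}$. This bounds $V_*$, and the penalty on the head has the same limit on both sides. So the limits satisfy
\begin{equation}\label{eq:compare}
\sum_y\eta_y\ell_y(z^y)+\frac{\rho h^2}2\sum_y\eta_ys_y^2\le\frac1{32}+\frac{\rho h^2}2\cdot\frac{27}{32g^2}.
\end{equation}

Let $\mathcal C$ be the cone generated by $-d_2$ and $-d_3$. It contains $\mathcal Z_g$, so $z^2-z^3\in\pm\mathcal C$. The squared distance from $e_2-e_3$ to either cone is $\frac12$, and its projection onto $\mathcal C$ is $-\frac32d_3$. With $r_y=z^y-e_y$, we get
\[
\sum_y\eta_y\ell_y(z^y)=\tfrac14\|r_1\|^2+\tfrac1{16}\|r_2+r_3\|^2+\tfrac1{16}\|r_2-r_3\|^2\ge\tfrac1{32}.
\]
Equality holds only at Eq.~\eqref{eq:bend} and at its image under exchanging classes $2$ and $3$. By Eq.~\eqref{eq:compare}, we also have $\sum_y\eta_ys_y^2\le27/(32g^2)$.

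\textbf{Step 5: the test input lands at the bend.} Let $\rho\to0$, and take any limit point of solutions of Eqs.~\eqref{eq:zono} and~\eqref{eq:compare}, which form a bounded family. It satisfies Eq.~\eqref{eq:zono} with $g=1$ and has $\sum_y\eta_ys_y^2\le\frac{27}{32}$. Up to exchanging classes $2$ and $3$, it also satisfies Eq.~\eqref{eq:bend}.

Since $z^2-z^3=-\frac32d_3$ and $z^1-z^2=\frac34(d_1-d_2)$, Eq.~\eqref{eq:zono} forces $s_2-s_3\ge\frac32$ and $s_1-s_2\ge\frac34$. Hence the variance of $s_y$ is at least
\[
\tfrac18(\tfrac34)^2+\tfrac18(\tfrac94)^2+\tfrac1{16}(\tfrac32)^2=\tfrac{27}{32}.
\]
So both bounds are equalities and the mean of $s_y$ is zero. This gives $s_2=0=s_0$, and thus $z^0=z^2=(\frac14,\frac34,0)$.

It follows that, for all sufficiently small $\rho$, every solution of Eqs.~\eqref{eq:zono} and~\eqref{eq:compare} has $\max(z_2^0,z_3^0)\ge z_1^0+\frac14$. Since the most likely class is $1$, Lem.~\ref{lem:probe} completes the proof.
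\end{proof}

\subsection{Lem.~\ref{lem:facts}: Properties of the focal loss}\label{app:facts}
\begin{lemma}\label{lem:facts}
The focal loss is $G$-Lipschitz and has an $H$-Lipschitz gradient, for constants depending on $\gamma$. Its gradient is $\nabla\ell_y(z)=\varphi^\gamma(q_y)(q-e_y)$. With the margin $\mu=z_y-\max_{j\ne y}z_j$, we have
\[
2^{-1-\gamma}e^{-(1+\gamma)\max(\mu,0)}\le\ell_y(z)\le K^{1+\gamma}e^{-(1+\gamma)\mu}.
\]
\end{lemma}

\begin{proof}
The gradient formula is the chain rule. Write $\ell_y(z)=\psi(m)$, where $m=\log\sum_{j\ne y}e^{z_j-z_y}$, $s=e^m/(1+e^m)$, and $\psi(m)=-s^\gamma\log(1-s)$. The function $m$ has a bounded gradient and Hessian. We have
\[
\psi'=s^{\gamma+1}-\gamma s^\gamma(1-s)\log(1-s)>0 .
\]
Since $s'=s(1-s)$ and $(1-s)\log(1-s)$ is bounded, both $\psi'$ and $\psi''$ are bounded. Finally, $-\mu\le m\le-\mu+\log K$. We always have $\psi(m)\le e^{(1+\gamma)m}$, and $\psi(m)\ge(e^m/2)^{1+\gamma}$ for $m\le0$.
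\end{proof}

\subsection{Proof of Prop.~\ref{prop:binary}: Focal loss is consistent for two classes}\label{app:binary}
\begin{proof}
Take $G$ and $H$ large enough to bound $\psi'$ and $|\psi''|$. For the trained configuration, let $t_0=z_1^0-z_2^0$ and
\[
m(t)=\min_r\big\{\psi(-t-\sqrt2\,\Pi r)+\tfrac\rho2r^2\big\},\qquad C(t)=\eta_1m(t)+\eta_2m(-t).
\]
Since $F$ is $\Pi$-Lipschitz, $\sum_y\eta_yM_y\ge C(t_0)$. A chain with the same layer norms attains $C(t)$ for every $t$. By Eq.~\eqref{eq:pointwise} and Lem.~\ref{lem:reduce}, we get $C(t_0)-\inf C=o_P(1)$.

On the event $\Pi\le T^{L-1}$, the minimizing $r$ is uniformly bounded. The function $m$ is nonincreasing and $G$-Lipschitz, and $\psi'$ is bounded below on compact intervals. Reusing the minimizer at one point as a candidate at another, we obtain a constant $c>0$ and a number $c'\ge c$ with
\[
m(t)\ge m(0)+c\min(|t|,1)\quad(t\le0),\qquad m(t)\le m(0)-c't+\tfrac H2t^2\quad(t\in\R).
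\]
Let $\beta=\eta_1-\eta_2>0$. The first inequality gives $C(t)-C(-t)\ge\beta c\min(|t|,1)$ for $t\le0$. The second gives $C(t)-\inf C\ge\beta^2c^2/(2H)-G|t|$ for all $t$. Together they bound $C(t)-\inf C$ below by a positive function of $\beta$ for all $t\le\beta^2c^2/(4GH)$.

The logit difference of the network is $t_0+o_P(1)$. Hence the probability that $\beta>0$ and class $2$ is predicted tends to zero. The case $\beta<0$ is symmetric.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:focal}: Focal loss can be confidently wrong}\label{app:focal}
\begin{proof}
Put $\theta=1-\delta$ and $\eps=10^{-7}\delta$. Give $u_*$ probability $\eps$, and put the remaining mass on a value $u_0$ with posterior $(e_1+e_2)/2$. Let $m=\log(1/\rho)/(1+\gamma)$ and $m'=m-\sqrt m$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to0$.

\textbf{Upper bound.} Use a chain in the direction $\nu=(e_1-e_2)/\sqrt2$. At $u_0$, take the training logits $m(e_1+e_2)\pm\frac m2(e_1-e_2)$. At $u_*$, take $me_3\pm2m(e_1-e_2)$ for labels $1,2$, and $me_3$ for label $3$. All margins are at least $m$. By Lem.~\ref{lem:facts},
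\[
V\le\tfrac{\rho L}2(2m^2C_0)^{1/L}+O(\rho),\qquad C_0=\tfrac{1-\eps}4+4\theta\eps .
\]

\textbf{Nearly optimal heads.} Consider any configuration with $\J\le V+\rho$. Each of the five possible pairs $(u,y)$ has loss $O(\rho m)$. By Lem.~\ref{lem:facts}, all five training margins are at least $m'$ when $\rho$ is small.

Let $\alpha=\|A_L^\top\nu\|$, which is positive because both labels are fitted at $u_0$. Put $\beta=\|A_L-\nu\nu^\top A_L\|$ and $r=\sqrt3\beta/\alpha$. Define
\[
d(z)=\frac{z_1-z_2}{2m'},\qquad s(z)=\frac{2z_3-z_1-z_2}{2m'},\qquad\omega_y=\frac{\alpha\|a^y\|}{\sqrt2\,m'}\prod_{l=2}^{L-1}\|A_l\| .
\]
Moving from $z^0$ to $z^y$ changes $d$ by at most $\omega_y$, and $s$ by at most $r\omega_y$. By Eq.~\eqref{eq:amgm}, for small $\rho$,
\[
(1+r^2/3)\,\E\omega_y^2\le C_0+o(1)\le C_0+\eps/20 .
\]
At $u_0$, the margins require $\omega_1+\omega_2\ge1$, so $\E[\omega_y^2\mid u_0]\ge\frac14$. Writing $C_*=\E[\omega_y^2\mid u_*]$, we obtain
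\[
(1-\eps)r^2/12+\eps C_*\le\eps(4\theta+0.05).
\]
Hence $C_*\le4\theta+0.05$ and $r^2\le50\eps$. At $u_*$, this gives $\omega_3^2\le5/\delta$ and $r\omega_3\le0.005$.

\textbf{The test logits at $u_*$.} Write $d=d(z^0)$ and $s=s(z^0)$. The margin of label $3$ gives $s(z^3)\ge1$, so $s\ge0.99$. The margins of labels $1$ and $2$ give $(1+r)\omega_1\ge1+s-d$ and $(1+r)\omega_2\ge1+s+d$. Thus
\[
(1+r)^2C_*\ge\tfrac\theta2\big[\sigma(1+s-d)^2+\sigma(1+s+d)^2\big].
\]
The right side is nondecreasing in $|d|$. If $|d|>s-\frac12$, it is at least $\frac\theta2(1.5^2+2.48^2)>4.2\theta$. But $r\le0.01$ and $\theta>\frac23$ give $(1+r)^2(4\theta+0.05)<4.2\theta$, a contradiction. Therefore $s-|d|\ge\frac12$, that is, $z_3^0-\max(z^0_1,z^0_2)\ge m'/2$.

For $j>3$, the vector $e_3-e_j$ is orthogonal to $\nu$, so $z_3^0-z_j^0\ge(1-2r\omega_3/\sqrt3)m'\ge m'/2$. Since $m'\to\infty$, we have $\softmax(z^0)_3\ge1-\delta/2$ for small $\rho$. Lem.~\ref{lem:reduce} transfers this to trained networks.
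\end{proof}

\subsection{Proof of Thm.~\ref{thm:recover}: Recovering class-posterior probability}\label{app:recover}
\begin{proof}
Write $F=F_{\hat A,\hat b(u)}$, and substitute $a=e+R^{L-1}\delta$ as in Lem.~\ref{lem:reduce}. The objective in Eq.~\eqref{eq:local} becomes
\[
\ell_y(F(a))+\frac{\kappa_n}{\|x\|^2}\cdot\frac\rho2\|a-e\|^2 .
\]
Here $\|e\|=o_P(1)$, and $\kappa_n/\|x\|^2=1+o_P(1)$ by Eq.~\eqref{eq:nuisance}. With probability tending to one, $\ell_y\circ F$ is $GT^{L-1}$-Lipschitz. Comparison with $a=e$ and $a=0$ then places the points $\tilde a^y=e+R^{L-1}\delta^y$ and the exact codes in a ball of deterministic radius $D$. On this ball, the displayed objective differs from the one defining $M_y$ by $o_P(1)$. Hence $\tilde a^y$ attains $M_y$ up to $o_P(1)$.

\textbf{Approximate stationarity.} Complete $Q$ to a matrix with zero row sums. By Lem.~\ref{lem:facts}, its $y$-th row is $\nabla\ell_y(F(\tilde a^y))^\top$. Keep the points $\tilde a^y$ fixed and add $-Q^\top\eta/H$ to $b_L$. Smoothness gives
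\[
\inf_b\sum_y\eta_yM_y(\hat A,b)\le\sum_y\eta_yM_y(\hat A,\hat b(u))-\frac{\|Q^\top\eta\|^2}{2H}+o_P(1).
\]
By Eq.~\eqref{eq:pointwise} and Item~4 of Lem.~\ref{lem:reduce}, the sum on the right exceeds the infimum by $o_P(1)$. Thus $\|Q^\top\eta\|=o_P(1)$.

\textbf{Stability of the stationary distribution.} Let $j$ maximize $F(0)_j$. Since $\|F(\tilde a^y)-F(0)\|\le T^{L-1}D$, we have $q^y_j\ge c_0:=\exp(-2T^{L-1}D)/K$ for every $y$. For $y\ne j$, it follows that
\[
Q_{yj}\ge(1-q^y_y)^\gamma q^y_j\ge c:=c_0^{1+\gamma}.
\]
So $Q_0=Q-c(\mathbf1e_j^\top-I)$ has nonnegative off-diagonal entries and zero row sums. For large $s$, the matrix $P=I+Q_0/s$ is stochastic. Every $v\in\cE$ then satisfies
\[
\|Q^\top v\|_1=\|(c+s)v-sP^\top v\|_1\ge c\|v\|_1 .
\]
Taking $v=\eta-\hat\eta$ and using $Q^\top\hat\eta=0$, we get $\|\hat\eta-\eta\|_1=o_P(1)$. This distance is bounded by $2$, so its mean tends to zero. It also bounds the pointwise excess classification risk.
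\end{proof}

\subsection{Proof of Prop.~\ref{prop:example}: An exactly solvable example}\label{app:example}
\begin{proof}
Let $v=(1,-1,0)$ and $\tau=\frac{22}7\log4$. Let $c$ solve $c=\tau(1-\tanh c)$. We have $c>1$, because $\tau(1-\tanh1)>1$.

At the first signal value, let $p^1$ and $p^2$ be $\frac12(1,1,0)\pm\frac12(\tanh c)v$. At the second, let $p^y$ be the claimed limit of $q^y$. Put $r=p^y-e_y$ and $\Gamma=\E\,rr^\top$. Direct substitution gives $\E[r\mid u]=0$.

By symmetry, $\Gamma$ has the eigenvectors $\mathbf1$, $v$, and $(1,1,-2)$. The first eigenvalue is $0$. We define $\rho^2$ to be the second, namely
\[
\rho^2=\tfrac9{20}(c/\tau)^2+\tfrac1{20}\cdot\tfrac{176}{241}\big(\tfrac7{22}\big)^2>0.023 .
\]
The third is $\frac3{20\cdot241}\big[176(\frac5{22})^2+65(\frac8{13})^2\big]<0.022$. Thus $\Gamma\preceq\rho^2I$.

With $\mathrm{Ent}$ denoting entropy, we have $\ell_y(z)=\mathrm{Ent}(p^y)+\mathrm{KL}(p^y\|\softmax z)+r^\top z$. Completing the square shows that the objective of any $A$, $b(u)$, and $a(u,y)$ equals
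\[
\E\,\mathrm{Ent}(p^y)+\E\,\mathrm{KL}\big(p^y\|\softmax(b+Aa)\big)+\tfrac\rho2\E\|a+A^\top r/\rho\|^2+\tfrac1{2\rho}\operatorname{tr}\big(A^\top(\rho^2I-\Gamma)A\big).
\]
The last three terms are nonnegative. Take $A=\sqrt{\rho\tau}\,v$ and $a=-A^\top r/\rho$, so that the last two vanish. Then $Aa=\pm cv$ at the first value, and $Aa$ equals $(\log4)v$, $-(\log4)v$, and $0$ at the second. With the biases $(0,0,-t)$ and $(0,0,\log\frac54)$, the KL term tends to zero as $t\to\infty$. Hence $V=\E\,\mathrm{Ent}(p^y)$.

By Lem.~\ref{lem:reduce}, all three terms are $o_P(1)$ for the trained configuration. At the second value, this gives $\softmax(z^y)\to p^y$ and $\sum_y\eta_ya^y\to0$. Therefore $z^0=\sum_y\eta_yz^y+o_P(1)$ converges to $(0,0,\log\frac54)$ up to a shift, which proves the first limit. The objective defining $M_y$ is strongly convex here, so the approximate minimizers in Appx.~\ref{app:recover} are within $o_P(1)$ of the codes. Hence $q^y\to p^y$.
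\end{proof}
\end{document}
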